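\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[A threshold for the continuous gradient projection method]
{A sharp threshold for the weak convergence of the continuous gradient
projection method with tempered step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider, in a Hilbert space, the system
\[
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big),\quad t\geq0,
\]
where $Q$ is closed and convex, $f$ is a smooth convex function which attains
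its minimum on $Q$, and the step size $\lambda\geq0$ is locally bounded with
$\Gamma(t):=\int_0^t\lambda\to+\infty$. We ask for which $\lambda$ all the
trajectories of all these problems converge weakly to a minimizer. Set
\[
\kappa=\limsup_{s\to+\infty}\ \sup_{t\geq s}\ e^{s-t}\,\frac{\Gamma(t)}{\Gamma(s)}.
\]
We prove that the condition $\kappa\leq2$ is always necessary. The condition
$\kappa<2$ is sufficient if $\lambda/\Gamma$ has a limit, or if $\lambda$ is
tempered in the sense that $\lambda(t+r)\leq(1+o(1))e^r\lambda(t)$ for
$0\leq r\leq1$. For non decreasing step sizes, we determine what can be decided
from the order of magnitude of $\lambda$ alone. We also show that the answer
depends on the dimension: for $\lambda(t)=16^{\lfloor t/3\rfloor}$, every
trajectory in $\R^n$ has finite length and converges to a minimizer, while some
trajectory in a bounded convex subset of $\ell^2$ has no weak limit.
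\end{abstract}
\maketitle

\section{Introduction and statement of the results}

In this paper, a \emph{problem} consists of a real Hilbert space $\HH$, a
closed convex set $Q\subset\HH$, and a convex function $f:\HH\to\R$ of class
$C^1$, with locally Lipschitz gradient, such that $S:=\arg\min_Qf$ is
non-empty. We write $f_Q^*=\min_Qf$ and denote by $P_Q$ the projection onto $Q$.
A \emph{step size} is a measurable and locally bounded function
$\lambda:[0,+\infty[\,\to[0,+\infty[$ such that
\begin{equation}\label{Gam}
\Gamma(t)=\Gamma_\lambda(t):=\int_0^t\lambda(s)\,ds\to+\infty
\quad\text{as }t\to+\infty .
\end{equation}
For every $x_0\in Q$, the continuous gradient projection system
\begin{equation}\tag{CGP}
\left\{
\begin{array}{l}
x'(t)+x(t)=P_Q\big(x(t)-\lambda(t)\nabla f(x(t))\big)\quad\text{for a.e. }t\geq0,\\
x(0)=x_0
\end{array}\right.
\end{equation}
has a unique locally Lipschitz solution (Lemma \ref{Basic}). We say that
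$\lambda$ is \emph{admissible} if, for every problem and every $x_0\in Q$, this
solution converges weakly to a point of $S$. Condition (\ref{Gam}) is no
restriction, since for $Q=\R$ and $f(x)=x^2/2$ the solution is
$x_0e^{-\Gamma(t)}$.

Constant step sizes are admissible by the results of Antipin \cite{Ant} and
Bolte \cite{Bo}; see \cite{AA} for composite objective functions. May
\cite[Theorem 1.1]{May} proved the admissibility of the positive and absolutely
continuous step sizes with $\lambda'\in L^1$. All these step sizes are bounded.
Unbounded ones are of interest because the expected decay rate of
$f(x(t))-f_Q^*$ is $1/\Gamma(t)$. If $Q=\HH$, they only reparametrize the
gradient flow and cause no harm. If $Q$ is bounded and $\lambda\to+\infty$, the
system formally approaches the Frank--Wolfe flow (see \cite{CLS}), and Bolte,
Combettes and Pauwels \cite{BCP} have shown that the iterates of the
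Frank--Wolfe algorithm may not converge. Our aim is to find where, between
these two regimes, the convergence is lost.

The classical energy argument gives the following starting point, which already
covers all bounded step sizes.

\begin{proposition}\label{Pr1}
If a step size satisfies $\lambda\leq C+\Gamma$ almost everywhere for some
constant $C\geq0$, then it is admissible and $f(x(t))-f_Q^*=O(1/\Gamma(t))$.
\end{proposition}

This condition says that $e^{-t}(C+\Gamma(t))$ never increases. To go further,
we measure the largest factor by which $e^{-t}\Gamma(t)$ increases at infinity:
\begin{equation}\label{kappa}
\kappa(\lambda):=\limsup_{s\to+\infty}\ \sup_{t\geq s}\
\frac{e^{-t}\Gamma(t)}{e^{-s}\Gamma(s)}\in[1,+\infty].
\end{equation}
We call $\lambda$ \emph{tempered} if for every $\eps>0$ there is $t_\eps$ such that
\begin{equation}\label{temp}
\lambda(t+r)\leq(1+\eps)e^r\lambda(t)\qquad\forall t\geq t_\eps,\ \forall r\in[0,1].
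\end{equation}
This one-sided condition requires neither monotonicity nor continuity. It holds,
for instance, if $\lambda$ is positive, of class $C^1$, and
$\limsup\lambda'/\lambda\leq1$. The next two theorems are the main results of
the paper.

\begin{theorem}\label{Th1}
Let $\lambda$ be a tempered step size with $\kappa(\lambda)<2$. Then $\lambda$ is
admissible, and every trajectory satisfies $f(x(t))-f_Q^*=O(1/\Gamma(t))$.
\end{theorem}

\begin{theorem}\label{Th2}
No step size with $\kappa(\lambda)>2$ is admissible. If moreover
$\lambda(t)=O(\Gamma(t))$, which is the case when $\lambda$ is tempered, then
there exist a bounded closed convex set $Q\subset\ell^2$, a convex function
$f:\ell^2\to\R$ with Lipschitz gradient, and $x_0\in Q$ such that the solution of
(CGP) has no weak limit.
\end{theorem}

\begin{corollary}\label{Co1}
Let $\lambda$ be a step size which is tempered, or such that
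$\lambda(t)/\Gamma(t)$ has a limit in $[0,+\infty]$. Then $\lambda$ is admissible
if $\kappa(\lambda)<2$, and it is not admissible if $\kappa(\lambda)>2$.
\end{corollary}

For example, $(1+t)^pe^{ct}$ with $c>0$ is admissible if and only if $c<1$, or
$c=1$ and $p\leq0$. The constant $2$ appears as soon as the step size
oscillates. For
\[
\lambda(t)=e^t\big(a+\sin\sqrt t\,\big),\qquad a>1,
\]
we have $\Gamma\sim\lambda$ and $\kappa(\lambda)=(a+1)/(a-1)$. This step size is
therefore admissible for $a>3$ and not admissible for $a<3$.

Thus admissibility can be destroyed by a bounded factor. Let us say that two
step sizes $\lambda$ and $\mu$ are \emph{comparable} if
$K^{-1}\lambda\leq\mu\leq K\lambda$ for some $K\geq1$. The following theorem says
exactly when the order of magnitude decides the question, for a class which
contains all the non decreasing step sizes.

\begin{theorem}\label{Th3}
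Let $\lambda$ be a step size such that, for some $C\geq1$,
\begin{equation}\label{drop}
\lambda(t)\leq C\lambda(t+r)\qquad\forall t\geq0,\ \forall r\in[0,1].
\end{equation}
\begin{enumerate}
\item All the step sizes comparable to $\lambda$ are admissible if and only if
$\lambda(t)/\Gamma(t)\to0$.
\item At least one of them is admissible if and only if $\kappa(\lambda)<+\infty$.
\end{enumerate}
\end{theorem}

In the last part of the paper we show that the obstruction in Theorem \ref{Th2}
cannot, in general, be observed in finite dimension.

\begin{theorem}\label{Th4}
Let $\dim\HH<+\infty$. Assume that there is a step size $\mu\leq\lambda$ such that
\begin{equation}\label{sub}
\limsup_{t\to+\infty}\frac{\mu(t)}{\Gamma_\mu(t)}<1
\qquad\text{and}\qquad\Gamma_\lambda(t)=O(\Gamma_\mu(t)).
\end{equation}
Then every solution of (CGP) satisfies $\int_0^{+\infty}\|x'(t)\|\,dt<+\infty$ and
converges to a point of $S$.
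\end{theorem}

\begin{corollary}\label{Co2}
Let $\lambda(t)=16^{\lfloor t/3\rfloor}$. In finite dimension, every trajectory of
(CGP) has finite length and converges to a minimizer. In $\ell^2$, there is a
problem with $Q$ bounded and $\nabla f$ Lipschitz for which some trajectory has no
weak limit.
\end{corollary}

For convex gradient flows, it is known that the dimension affects the strong
convergence (Baillon \cite{Bai}) and the decay of the values (Siegel and
Wojtowytsch \cite{SW}). Corollary \ref{Co2} shows that for (CGP) it affects the
weak convergence itself.

\begin{remark}
The constant $2$ can be guessed from the problem $Q=[0,+\infty[$, $f(x)=\gamma x$,
$x_0=1$, for which $x'=-\min\{x,\gamma\lambda\}$. With $\gamma=1/(2\Gamma(s))$, we
get for $t\geq s$
\[
\Gamma(t)f(x(t))\geq\frac14\,\frac{e^{-t}\Gamma(t)}{e^{-s}\Gamma(s)} .
\]
The right-hand side exceeds the initial energy $x_0^2/2$ when the quotient exceeds
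$2$. In the proof of Theorem \ref{Th2}, this energy is used to restore the initial
state in new coordinates, and the surplus sustains an oscillation.
\end{remark}

\begin{remark}
Our results leave open the case $\kappa(\lambda)=2$, and they do not classify the
individual irregular step sizes with $\kappa(\lambda)<2$. Some regularity is
needed in Theorem \ref{Th1}. Indeed, take a non admissible step size and, each
time $\Gamma$ reaches a new integer, insert a unit interval on which $\lambda=0$.
The trajectories merely pause on these intervals, so the new step size is not
admissible. Yet it satisfies $\Gamma(t)-\Gamma(s)\leq t-s+1$, and hence $\kappa=1$.
\end{remark}

Section 2 contains the proofs of Proposition \ref{Pr1} and Theorem \ref{Th1}. The
counterexample of Theorem \ref{Th2} is built in Section 3. Corollary \ref{Co1} and
Theorem \ref{Th3} are deduced in Section 4, and Section 5 deals with the finite
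dimensional case.

\section{Weak convergence of (CGP) below the threshold}

Given a solution of (CGP) and a point $z\in\HH$, we set
\[
u(t)=f(x(t))-f_Q^*,\qquad\varphi_z(t)=\tfrac12\|x(t)-z\|^2 .
\]
We need three lemmas. The first one collects basic facts which go back to
\cite{Ant,Bo,May}.

\begin{lemma}\label{Basic}
The system (CGP) has a unique locally Lipschitz solution on $[0,+\infty[$. It takes
its values in $Q$, and
\begin{equation}\label{avg}
x(t+r)\in e^{-r}x(t)+(1-e^{-r})Q\qquad\forall t,r\geq0 .
\end{equation}
For almost every $t$ and all $z\in Q$,
\begin{equation}\label{VI}
\langle x',x-z\rangle+\|x'\|^2+\lambda u'\leq\lambda\langle\nabla f(x),z-x\rangle
\leq\lambda\big(f(z)-f(x)\big).
\end{equation}
In particular $\|x'\|^2\leq-\lambda u'$, the function $u$ is non increasing, and
\begin{equation}\label{len}
\int_s^t\|x'\|\leq\sqrt{\Gamma(t)\big(u(s)-u(t)\big)}\qquad\forall\,0\leq s\leq t .
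\end{equation}
\end{lemma}

\begin{proof}
The Cauchy--Lipschitz theorem, in its Carath\'eodory form, gives a unique maximal
solution. Let $p(t)\in Q$ be the right-hand side of (CGP). Then
\[
x(t+r)=e^{-r}x(t)+\int_0^re^{s-r}p(t+s)\,ds .
\]
Since $Q$ is closed and convex, this gives (\ref{avg}) and $x(t)\in Q$. The
characterization of the projection reads
$\langle x'+\lambda\nabla f(x),z-x-x'\rangle\geq0$, which is the first inequality
in (\ref{VI}). The second one follows from the convexity of $f$. The choice $z=x$
gives $\|x'\|^2\leq-\lambda u'$, and $x'=0$ wherever $\lambda=0$. Hence $u'\leq0$,
and (\ref{len}) follows from the Cauchy--Schwarz inequality. By (\ref{len}), a
solution on a bounded interval has a limit at the right endpoint and can be
continued. So the maximal solution is global.
\end{proof}

The second lemma is a variant of Opial's argument \cite{Op}.

\begin{lemma}\label{Opial}
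Assume that there are $t_0\geq0$ and a function $W\geq\Gamma u$ on $[t_0,+\infty[$
such that $\varphi_z+W$ is non increasing on $[t_0,+\infty[$ for every $z\in S$.
Then $u=O(1/\Gamma)$ and $x(t)$ converges weakly to a point of $S$.
\end{lemma}

\begin{proof}
The functions $\varphi_z$ and $\Gamma u$ are bounded. So $x$ is bounded and $u\to0$,
and by weak lower semicontinuity all the weak cluster points of $x$ belong to $S$.
Let $z_1,z_2$ be two of them. The function
$\varphi_{z_1}-\varphi_{z_2}=(\varphi_{z_1}+W)-(\varphi_{z_2}+W)$ has a limit, hence
so does $\langle x(t),z_2-z_1\rangle$. Therefore
$\langle z_1,z_2-z_1\rangle=\langle z_2,z_2-z_1\rangle$, that is $z_1=z_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pr1}]
For $z\in S$, (\ref{VI}) gives
\begin{equation}\label{energy}
(\varphi_z+\Gamma u)'\leq(\Gamma-\lambda)u'-\|x'\|^2 .
\end{equation}
Since $(C+\Gamma-\lambda)u'\leq0$, Lemma \ref{Opial} applies with $W=(C+\Gamma)u$.
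\end{proof}

The third lemma only concerns the step size. When $\kappa(\lambda)<+\infty$, we define
\[
U(t)=\sup_{r\geq0}e^{-r}\Gamma(t+r).
\]
The function $e^{-t}U(t)=\sup_{s\geq t}e^{-s}\Gamma(s)$ is finite, locally Lipschitz
and non increasing. Thus $U\geq\Gamma$, $U'\leq U$ almost everywhere, and
$\kappa(\lambda)=\limsup U/\Gamma$.

\begin{lemma}\label{LemU}
If $\lambda$ is tempered, then $\lambda(t)>0$ for $t$ large and
$\limsup\lambda/\Gamma\leq1$. If in addition $\kappa(\lambda)<2$, there is $\eta>0$
such that, for $t$ large,
\begin{equation}\label{estU}
U\leq2\Gamma\qquad\text{and}\qquad U-\Gamma\leq\frac{\Gamma+\lambda}2-\eta\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda$ vanished at a large time, it would vanish at all later times by
(\ref{temp}), contrary to (\ref{Gam}). Let $\varrho=\lambda/\Gamma$ and fix $\ell>0$.
Iterating (\ref{temp}), we get $\lambda(t+r)\leq(1+o(1))e^r\lambda(t)$ uniformly for
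$r\in[0,\ell]$. Hence
\[
\Gamma(t)\geq\int_{t-\ell}^t\lambda\geq(1-o(1))(1-e^{-\ell})\lambda(t).
\]
As $\ell$ is arbitrary, $\limsup\varrho\leq1$. Next, uniformly for $r\in[0,\ell]$,
\[
e^{-r}\frac{\Gamma(t+r)}{\Gamma(t)}\leq e^{-r}+(1-e^{-r})\varrho(t)+o(1)\leq1+o(1).
\]
Let $\kappa(\lambda)<k<2$. For $t$ large we have $U(t)\leq k\Gamma(t)$, and so
$e^{-r}\Gamma(t+r)\leq ke^{-\ell}\Gamma(t+\ell)$ for every $r\geq\ell$. It follows that
$U/\Gamma\leq\max\{1,k(e^{-\ell}+\varrho)\}+o(1)$, and therefore
\[
\limsup_{t\to+\infty}\Big(\frac U\Gamma-\frac{3+\varrho}2\Big)
\leq\max\Big\{-\frac12,\ ke^{-\ell}+k-2\Big\}.
\]
The right-hand side is negative for $\ell$ large, which proves (\ref{estU}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
We work with large times, for which $0<\lambda\leq2\Gamma$ and (\ref{estU}) holds.
All derivatives are taken almost everywhere. Set
\[
D=\frac{\|x'\|^2}\lambda,\qquad g=-u'-\frac D2 .
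\]
By Lemma \ref{Basic}, both functions are non negative and locally bounded. The
function $g$ is Fukushima's regularized gap \cite{Fu} along the trajectory. For
$z\in S$, (\ref{energy}) becomes
\begin{equation}\label{E0}
(\varphi_z+\Gamma u)'\leq(\lambda-\Gamma)g-\frac{\Gamma+\lambda}2D .
\end{equation}
We are going to compensate the first term by averages of the future values of $g$.

\smallskip\noindent\underline{Step 1: the future values of $g$.}
By (\ref{avg}), $x(t+r)-x(t)=(1-e^{-r})(w-x(t))$ for some $w\in Q$. We apply the first
inequality of (\ref{VI}) to this point, multiply by $(1-e^{-r})/\lambda(t)$ and use
the convexity of $f$. This gives
\[
u(t)-u(t+r)\leq(1-e^{-r})\Big(g(t)-\frac{D(t)}2\Big)
+\int_t^{t+r}\frac{\langle x'(t),x'(s)\rangle}{\lambda(t)}\,ds .
\]
The left-hand side is $\int_t^{t+r}(g+D/2)$, and the integrand on the right is at most
$\frac{\lambda(s)}{2\lambda(t)}D(t)+\frac12D(s)$. Hence
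\[
\int_t^{t+r}g\leq(1-e^{-r})g(t)
+\frac{D(t)}2\Big(\int_t^{t+r}\frac{\lambda(s)}{\lambda(t)}\,ds-1+e^{-r}\Big).
\]
Let $h\in\,]0,1]$, to be chosen later. Using (\ref{temp}) with $\eps=h^2$, we obtain for
almost every large $t$ and all $r\in[0,h]$
\begin{equation}\label{fut}
\int_t^{t+r}g\leq(1-e^{-r})g(t)+cD(t),\qquad c:=\cosh h-1+\frac{h^2}2(e^h-1).
\end{equation}

\smallskip\noindent\underline{Step 2: two averages.}
Let $m=1-(1+h)e^{-h}$ and $a=c/m$. Notice that $a\to1$ as $h\to0$. Define on $[0,h]$
\[
j_1(r)=\frac{1-e^{r-h}}m,\qquad j_2(r)=\int_r^he^{r-s}j_1(s)\,ds ,
\]
and let $N_i(t)=\int_0^hj_i(r)g(t+r)\,dr$ for $i=1,2$. These functions are non negative
and locally Lipschitz. Since $j_i(h)=0$,
\[
N_i'(t)+N_i(t)=-j_i(0)g(t)+\int_0^h(j_i-j_i')(r)\,g(t+r)\,dr .
\]
Now $j_1-j_1'=1/m$, $j_2-j_2'=j_1$ and $j_2(0)=1$. With (\ref{fut}) for $r=h$, this gives
\begin{equation}\label{N12}
N_1'+N_1\leq aD,\qquad N_2'+N_2=N_1-g .
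\end{equation}
Moreover $mN_1(t)=\int_0^he^{r-h}\big(\int_t^{t+r}g\big)dr$ by Fubini's theorem, and
$\int_0^he^{r-h}(1-e^{-r})\,dr=m$. So (\ref{fut}) also yields
\begin{equation}\label{Ng}
N_1-g\leq haD .
\end{equation}

\smallskip\noindent\underline{Step 3: the Lyapunov function.}
Let
\[
W=\Gamma u+(U-\Gamma)N_1+UN_2\geq\Gamma u .
\]
From $U'\leq U$ and (\ref{N12}), we get
\[
\big((U-\Gamma)N_1\big)'\leq(\Gamma-\lambda)N_1+a(U-\Gamma)D,\qquad
(UN_2)'\leq U(N_1-g).
\]
Adding these inequalities to (\ref{E0}), we find for every $z\in S$
\[
(\varphi_z+W)'\leq(\Gamma+U-\lambda)(N_1-g)
+\Big(a(U-\Gamma)-\frac{\Gamma+\lambda}2\Big)D .
\]
We have $0\leq\Gamma+U-\lambda\leq3\Gamma$ and $0\leq U-\Gamma\leq\Gamma$. Thus
(\ref{Ng}) and (\ref{estU}) give
\[
(\varphi_z+W)'\leq\big(3ha+|a-1|-\eta\big)\Gamma D .
\]
We fix $h$ so small that the coefficient is negative, and we conclude with
Lemma \ref{Opial}.
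\end{proof}

\section{Failure of the weak convergence of (CGP) above the threshold}

The objective function of Theorem \ref{Th2} will be a sum of maxima, smoothed as in
\cite{Ne}. We first record the properties of this smoothing.

\begin{lemma}\label{Smooth}
Let $h_0,\dots,h_n$ be convex functions on $\HH$ whose gradients are $\beta$-Lipschitz
and satisfy $\|\nabla h_i\|\leq\Lambda_i$. Let $\tau_0,\dots,\tau_n>0$ and
\[
F(x)=\max\Big\{\sum_i\Big(\theta_ih_i(x)-\frac{\tau_i}2\theta_i^2\Big):\
\theta_i\geq0,\ \sum_i\theta_i\leq1\Big\}.
\]
Denote by $\theta(x)$ the unique maximizer and let $\Theta=\sum_i\theta_i$. Then $F$ is
convex and non negative, and $\nabla F=\sum_i\theta_i\nabla h_i$ is Lipschitz with
constant $\beta+\sum_i\Lambda_i^2/\tau_i$. Moreover, at each point,
\begin{enumerate}
\item[(a)] if $h_j<h_i-\tau_i$ for some $i$, then $\theta_j=0$;
\item[(b)] if $h_i>\tau_i$ for some $i$, then $\Theta=1$;
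\item[(c)] if $h_i\leq0$ for all $i$, then $\Theta=0$ and $F=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F$ is a maximum of convex functions, one of which is $0$. As a function
of $(h_0,\dots,h_n)$, it is the conjugate of a strongly convex function, so it is of
class $C^1$ with gradient $\theta$. Let $L=\sum_i\Lambda_i^2/\tau_i$ and denote by
$\Delta$ the increment between two points. The optimality conditions give
$\sum_i\tau_i(\Delta\theta_i)^2\leq\sum_i\Delta\theta_i\Delta h_i$. By the
Cauchy--Schwarz inequality, $\sum_i\tau_i(\Delta\theta_i)^2\leq L\|\Delta x\|^2$ and
then $\sum_i\Lambda_i|\Delta\theta_i|\leq L\|\Delta x\|$. This proves the Lipschitz
estimate. There is a multiplier $\nu\geq0$ such that $h_i-\tau_i\theta_i\leq\nu$ for
all $i$, with equality if $\theta_i>0$, and such that $\Theta=1$ if $\nu>0$. This gives
(a) and (b). Property (c) is clear.
\end{proof}

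Let us describe the construction informally. At stage $k$, a coordinate $x_{k,0}$ of
size about $1$ is emptied. While this happens, the next $J$ coordinates
$x_{k+1,0},\dots,x_{k+J,0}$ are each raised by $1/J$, and an extra coordinate $y$ is
pushed in the direction $(-1)^k$. A stage may be so long that $x_{k,0}$ becomes too
small to be felt by a function with Lipschitz gradient. For this reason, auxiliary
coordinates $x_{k,1},x_{k,2},\dots$ take over its role, each for one unit of time.

\begin{proof}[Proof of Theorem \ref{Th2}]
Suppose first that $\int_0^{+\infty}\min\{1,\lambda\}<+\infty$. By dominated
convergence, there is $\gamma>0$ with $\int_0^{+\infty}\min\{1,\gamma\lambda\}\leq1/2$.
For $Q=[0,1]$, $f(x)=\gamma x$ and $x_0=1$, we then have $x(t)\geq1/2$ for all $t$, so
$\lambda$ is not admissible. This case does not occur if $\lambda\leq C(1+\Gamma)$,
because then $(\ln(1+\Gamma))'\leq\min\{C,\lambda\}$. From now on we assume that
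\begin{equation}\label{minint}
\int_0^{+\infty}\min\{1,\lambda\}=+\infty .
\end{equation}
We put $R=C+3$ if $\lambda\leq C(1+\Gamma)$ for some constant $C$, and $R=+\infty$
otherwise.

\smallskip\noindent\underline{Step 1: the parameters.}
Fix $\chi\in\,]2,\kappa(\lambda)[$, then $\eta\in\,]0,\frac12]$ such that
\begin{equation}\label{chi}
2(1+\eta)(1+4\eta)<(1-\eta)^2\chi ,
\end{equation}
and an integer $J\geq6/\eta$. Let $T_0=0$ and suppose that $T_{k-1}$ is known. By
(\ref{kappa}), there are times $t_k>s_k\geq T_{k-1}+1$, with $s_k$ as large as we
wish, such that $\Gamma(s_k)\geq1$ and
\begin{equation}\label{pair}
\Gamma(t_k)\geq\chi e^{t_k-s_k}\Gamma(s_k).
\end{equation}
Let $n_k=\lfloor t_k-s_k\rfloor$ and define, for $0\leq i\leq n_k$,
\begin{gather*}
\eps_k=\frac1{J(\Gamma(t_k)-\Gamma(T_{k-1}))},\qquad v_k=\frac{1-\eta}{4\Gamma(s_k)},\\
v_{k,i}=v_ke^{-i}(1-\eta+\eta2^{-i}),\qquad\tau_{k,i}=\frac{\eta v_k}{4e}(2e)^{-i},\\
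\gamma_{k,0}=\frac1{2\Gamma(s_k)},\qquad\gamma_{k,i}=ki\,v_{k,i}\quad(i\geq1).
\end{gather*}
A direct computation shows that
\begin{equation}\label{levels}
e^{-1}v_{k,i}=v_{k,i+1}+2\tau_{k,i},\qquad\tau_{k,i}\leq v_{k,i+1}\qquad(i<n_k).
\end{equation}
We take $s_k$ so large that
\begin{gather}
\eps_k\leq\frac{1+\eta}{J\Gamma(t_k)},\qquad
\eps_k\Big(\Gamma(T_{k-1})+\sup_{[0,T_{k-1}]}\lambda\Big)\leq2^{-k},\qquad
2k^2v_k\Gamma(T_{k-1})\leq1,\label{small}\\
\frac{\eps_k}\eta+\sum_{i=0}^{n_k}\frac{\gamma_{k,i}^2+(J+1)\eps_k^2}{\tau_{k,i}}
\leq2^{-k}.\label{Lip}
\end{gather}
This is clearly possible for (\ref{small}). As for (\ref{Lip}), we have
$\gamma_{k,0}\leq4v_k$, and (\ref{small}) and (\ref{pair}) give
$(J+1)\eps_k^2\leq\Gamma(t_k)^{-2}\leq e^{-2i}\gamma_{k,0}^2$ for $i\leq n_k$. So the sum
in (\ref{Lip}) is at most
\[
\frac{4ev_k}\eta\sum_{i\geq0}(32+k^2i^2)\Big(\frac2e\Big)^i,
\]
which tends to $0$ as $s_k\to+\infty$. Next we choose $\delta_k>0$ such that
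\begin{equation}\label{delta}
(n_k+1)\delta_k\leq2^{-k},\quad\delta_k\leq\eta\min_i\gamma_{k,i},\quad
\delta_k\gamma_{k,i+1}\Gamma(t_k)\leq\tau_{k,i}\ \ (i<n_k).
\end{equation}
Finally, (\ref{minint}) allows us to choose $T_k>t_k$ such that
\begin{equation}\label{wait}
3\exp\Big(-\frac{\delta_k}3\int_{T_{k-1}}^{T_k}\min\{1,\lambda\}\Big)
\leq\min\Big\{2^{-k},\frac{\eps_k}{\max_i\gamma_{k,i}}\Big\}.
\end{equation}
Notice that (\ref{small}) and the definition of $R$ imply
\begin{equation}\label{cap}
\lambda(t)\eps_k\leq R-2\qquad\forall t\leq t_k .
\end{equation}

\smallskip\noindent\underline{Step 2: the problem.}
Let $\HH\simeq\ell^2$ be the space of the square summable families
$x=(y,(x_{k,i})_{k\geq1,\,0\leq i\leq n_k})$, and let
\[
Q=\{x\in\HH:\ |y|\leq R\text{ and }0\leq x_{k,i}\leq R\text{ for all }k,i\}.
\]
For $1\leq l\leq J$, set $a_l=1-(l-1)/J$ and
\[
\psi_l(r)=\int_0^r\min\big\{1,\eta^{-1}(a_l+\eta-s)^+\big\}\,ds .
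\]
This function is concave and non decreasing. It equals $r$ for $r\leq a_l$, is constant
for $r\geq a_l+\eta$, and is at most $a_l+\eta$. Define the concave function
\[
\Psi_k(x)=3+\psi_1\big((-1)^ky\big)+\sum_{l=1}^J\psi_l(x_{k+l,0}).
\]
Since $\sum_la_l=(J+1)/2$ and $J\eta\geq6$, we have $\Psi_k\leq J(1+4\eta)/2$. By
(\ref{small}) and (\ref{chi}), it follows that
\begin{equation}\label{cost}
\eps_k\Psi_k(x)<\frac{(1-\eta)^2\chi}{4\Gamma(t_k)}\qquad\forall x\in\HH .
\end{equation}
Let $F_k$, $\theta_{k,i}$ and $\Theta_k$ be given by Lemma \ref{Smooth} for the
functions $h_i(x)=\gamma_{k,i}x_{k,i}-\eps_k\Psi_k(x)$ and the numbers $\tau_{k,i}$,
$0\leq i\leq n_k$. By (\ref{Lip}), $\nabla F_k$ is $2^{-k}$-Lipschitz. By (c), $F_k$ and
$\nabla F_k$ vanish at $0$. Hence
\[
f(x)=\sum_{k\geq1}\Big(F_k(x)+\delta_k\sum_{i=0}^{n_k}x_{k,i}\Big)
\]
is a convex function on $\HH$ with $1$-Lipschitz gradient, and $0$ minimizes $f$ over
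$Q$. We consider the trajectory which starts from
\[
y(0)=0,\qquad x_{k,0}(0)=\Big(1-\frac{k-1}J\Big)^+,\qquad
x_{k,i}(0)=\frac3{ki}\quad(i\geq1).
\]

The projection onto $Q$ acts on each coordinate separately. Thus $x_{k,i}'$ is the
point of the interval $[-x_{k,i},R-x_{k,i}]$ nearest to $-\lambda\partial_{k,i}f$, and
$y'$ is the point of $[-R-y,R-y]$ nearest to $-\lambda\partial_yf$. Both intervals
contain $0$, and
\begin{align*}
\partial_{k,i}f&=\gamma_{k,i}\theta_{k,i}+\delta_k\qquad(i\geq1),\\
\partial_{k,0}f&=\gamma_{k,0}\theta_{k,0}+\delta_k
-\sum_{1\leq l\leq J,\ l<k}\eps_{k-l}\Theta_{k-l}\,\psi_l'(x_{k,0}),\\
\partial_yf&=-\sum_{k\geq1}(-1)^k\eps_k\Theta_k\,\psi_1'\big((-1)^ky\big).
\end{align*}
In particular, for all $k$ and $i$,
\begin{equation}\label{low}
x_{k,i}'\geq-x_{k,i}\qquad\text{and}\qquad x_{k,i}'\geq-\lambda(\gamma_{k,i}+\delta_k).
\end{equation}
The coordinates $x_{k,i}$ with $i\geq1$ are non increasing. Moreover $x_{k,0}$ and $|y|$
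cannot increase when they exceed $1+\eta$. So at all times
\begin{equation}\label{apriori}
x_{k,0}\leq2,\qquad|y|\leq2,\qquad\Psi_k(x(t))\geq1 .
\end{equation}

\smallskip\noindent\underline{Step 3: each stage ends.}
We claim that
\begin{equation}\label{off}
\Theta_k=0\quad\text{and}\quad x_{k,0}\leq2^{-k}\qquad\text{on }[T_k,+\infty[.
\end{equation}
Assume this for all the indices less than $k$. For $t\geq T_{k-1}$ and all $i$, we then
have $\partial_{k,i}f\geq\delta_k$. Since $x_{k,i}\leq3$, it follows that
\[
x_{k,i}'\leq-\min\{x_{k,i},\lambda\delta_k\}\leq-\frac{\delta_k}3\min\{1,\lambda\}\,x_{k,i}.
\]
By (\ref{wait}), we get $x_{k,0}\leq2^{-k}$ and
$\gamma_{k,i}x_{k,i}\leq\eps_k\leq\eps_k\Psi_k$ for $t\geq T_k$. Property (c) now proves
the claim.

\smallskip\noindent\underline{Step 4: each stage prepares the next one.}
By (\ref{low}), the functions $Z_k=x_{k,0}+(\gamma_{k,0}+\delta_k)\Gamma$ are non negative
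and non decreasing. Consider the property
\begin{equation}\tag{$I_k$}
Z_{k+l}(T_{k-1})\geq1-\frac lJ\qquad\text{for }0\leq l\leq J .
\end{equation}
It holds for $k=1$. We assume $(I_k)$ and prove that
\begin{equation}\label{on}
\Theta_k=1\qquad\text{on }[T_{k-1},t_k],
\end{equation}
and then that $(I_{k+1})$ holds.

We first show, by induction on $i\leq n_k$, that
\begin{equation}\label{clock}
\gamma_{k,i}x_{k,i}\geq v_{k,i}\qquad\text{on }[T_{k-1},s_k+i].
\end{equation}
For $i=0$, this follows from $(I_k)$ and (\ref{delta}), which give
$x_{k,0}\geq1-(1+\eta)\gamma_{k,0}\Gamma(s_k)=(1-\eta)/2$ on $[T_{k-1},s_k]$. Suppose
(\ref{clock}) for some $i<n_k$ and put $j=i+1$. The first inequality of (\ref{low}) and
(\ref{levels}) give
\[
\gamma_{k,i}x_{k,i}-\tau_{k,i}\geq v_{k,j}+\tau_{k,i}\qquad\text{on }[T_{k-1},s_k+j].
\]
By (a), at any time of this interval at which $\gamma_{k,j}x_{k,j}<v_{k,j}+\tau_{k,i}$, we
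have $\theta_{k,j}=0$ and hence $x_{k,j}'\geq-\lambda\delta_k$. On the other hand, by
(\ref{low}), (\ref{delta}) and (\ref{small}),
\[
x_{k,j}(T_{k-1})\geq\frac3{kj}-2\gamma_{k,j}\Gamma(T_{k-1})
\geq\frac3{kj}-\frac{je^{-j}}k\geq\frac2{kj},
\]
so that $\gamma_{k,j}x_{k,j}(T_{k-1})\geq2v_{k,j}\geq v_{k,j}+\tau_{k,i}$. Therefore, on
$[T_{k-1},s_k+j]$, the function $\gamma_{k,j}x_{k,j}$ can fall below the level
$v_{k,j}+\tau_{k,i}$ by at most $\gamma_{k,j}\delta_k\Gamma(t_k)\leq\tau_{k,i}$. This
proves (\ref{clock}).

Now let $t\in[T_{k-1},t_k]$, $r=(t-s_k)^+$ and $i=\lfloor r\rfloor$. From (\ref{clock}),
(\ref{low}) and (\ref{pair}), we obtain
\[
\gamma_{k,i}x_{k,i}(t)-\tau_{k,i}\geq e^{i-r}v_{k,i}-\tau_{k,i}
\geq(1-\eta)v_ke^{-r}\geq\frac{(1-\eta)^2\chi}{4\Gamma(t_k)} .
\]
Together with (\ref{cost}) and (b), this proves (\ref{on}).

Let $1\leq l\leq J$. At any time of $[T_{k-1},t_k]$ at which $Z_{k+l}<a_l$, we have
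$\psi_l'(x_{k+l,0})=1$. Then (\ref{on}), (\ref{cap}) and (\ref{apriori}) give
$Z_{k+l}'\geq\lambda\eps_k$. Since the integral of $\lambda\eps_k$ over $[T_{k-1},t_k]$
equals $1/J$, we conclude that
\[
Z_{k+l}(T_k)\geq\min\Big\{a_l,\ Z_{k+l}(T_{k-1})+\frac1J\Big\}=a_l .
\]
As $Z_{k+J+1}\geq0$, this is $(I_{k+1})$. Hence (\ref{on}) holds for every $k$.

\smallskip\noindent\underline{Step 5: conclusion.}
Suppose that $y(t)$ has a limit $y_\infty$. There are arbitrarily large $k$ with
$(-1)^ky_\infty\leq0$, and for these $k$ we have $(-1)^ky<1$ on $[T_{k-1},t_k]$. On this
interval, (\ref{off}), (\ref{on}) and (\ref{cap}) give
\[
(-1)^ky'\geq\lambda\eps_k-\lambda\sum_{j>k}\eps_j .
\]
By (\ref{small}), it follows that $|y(t_k)-y(T_{k-1})|\geq1/J-2^{-k}$, a contradiction.
So $x(t)$ has no weak limit, and $\lambda$ is not admissible.

Assume finally that $R<+\infty$. We check that the right-hand side $p(t)$ of (CGP) is
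bounded in $\HH$. Let $t\in[T_{k-1},T_k]$.
\begin{itemize}
\item For $i\geq1$, we have $0\leq p_{j,i}\leq x_{j,i}\leq3/(ji)$.
\item For $j<k$, (\ref{off}) gives $0\leq p_{j,0}\leq x_{j,0}\leq2^{-j}$.
\item For $j>k+J$, we have $x_{j,0}(0)=0$ and
$-\partial_{j,0}f\leq\sum_{l=1}^J\eps_{j-l}$. So (\ref{small}) gives
$0\leq p_{j,0}\leq(\Gamma(t)+\lambda(t))\sum_{l=1}^J\eps_{j-l}\leq2^{J+1-j}$.
\item The remaining $J+2$ coordinates are at most $R$ in absolute value.
\end{itemize}
Let $B$ be a closed ball centered at $0$ which contains $x(0)$ and all the points $p(t)$.
Then $p(t)$ is also the projection of $x(t)-\lambda(t)\nabla f(x(t))$ onto $Q\cap B$. Thus
$x$ solves (CGP) for the bounded set $Q\cap B$, which completes the proof.
\end{proof}

\section{Regular step sizes and comparable step sizes}

We now draw the consequences of the two preceding sections.

\begin{proof}[Proof of Corollary \ref{Co1}]
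In view of Theorems \ref{Th1} and \ref{Th2}, we only have to treat the case where
$\kappa(\lambda)<2$ and $\lambda/\Gamma=(\ln\Gamma)'$ has a limit $\varrho$. If
$\varrho>1$ then $\kappa(\lambda)=+\infty$, which is excluded. If $\varrho<1$,
Proposition \ref{Pr1} applies. If $\varrho=1$, then
$\lambda(t+r)/\lambda(t)\sim\Gamma(t+r)/\Gamma(t)\to e^r$ uniformly for $r\in[0,1]$. So
$\lambda$ is tempered and Theorem \ref{Th1} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th3}]
(1) If $\lambda/\Gamma\to0$, every comparable step size has the same property, and is
admissible by Proposition \ref{Pr1}. Otherwise, there are $\delta>0$ and $r_n\to+\infty$
with $\lambda(r_n)\geq\delta\Gamma(r_n)>0$. Fix $K>\max\{1,4eC/\delta\}$. Passing to a
subsequence, we may assume that $r_{n+1}>r_n+1$ and $K\Gamma(r_n+1)\leq\Gamma(r_{n+1})$.
Let $\mu=K\lambda$ on the intervals $[r_n,r_n+1]$ and $\mu=\lambda$ elsewhere. Then
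$\Gamma_\mu(r_n)\leq2\Gamma(r_n)$, while (\ref{drop}) gives
$\Gamma_\mu(r_n+1)\geq K\delta\Gamma(r_n)/C$. Hence $\kappa(\mu)\geq K\delta/(2eC)>2$, and
$\mu$ is not admissible by Theorem \ref{Th2}.

(2) If $K^{-1}\lambda\leq\mu\leq K\lambda$ and $\mu$ is admissible, then
$\kappa(\lambda)\leq K^2\kappa(\mu)\leq2K^2$. Conversely, let $\kappa(\lambda)<+\infty$ and
$A=1+\Gamma$. There is $K\geq1$ such that $A(t)\leq Ke^{t-s}A(s)$ for all $0\leq s\leq t$.
The locally Lipschitz function
\[
M(t)=\min_{0\leq s\leq t}e^{t-s}A(s)
\]
satisfies $M(0)=1$, $A/K\leq M\leq A$ and $M'\leq M$. Let $\mu=\lambda$ on the set
$\{M=A\}$ and $\mu=M$ on the open set $\{M<A\}$.Then $\mu=M'$ almost everywhere. So $\mu\leq1+\Gamma_\mu$ almost everywhere, and $\mu$ is
admissible by Proposition \ref{Pr1}. It remains to compare $\lambda(t)$ with $A(t)$ when
$M(t)<A(t)$.

By (\ref{drop}), $\lambda(t)\leq CA(t+1)\leq eCKA(t)$. For the lower bound, let $s<t$
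realize the minimum which defines $M(t)$, and set $\ell=\ln(2K)$ and $h=\min\{t-s,\ell\}$.
We have $M(t-h)=e^{-h}M(t)$. Thus $A(t-h)\leq e^{-h}A(t)$ if $h=t-s$, and
$A(t-h)\leq A(t)/2$ if $h=\ell$. In both cases, iterating (\ref{drop}), we get
\[
\frac h{2\ell}A(t)\leq A(t)-A(t-h)\leq hC^{\lceil\ell\rceil}\lambda(t).
\]
Therefore $\mu$ is comparable to $\lambda$.
\end{proof}

\section{Finite length of the trajectories of (CGP) in finite dimension}

Length estimates for convex gradient methods in $\R^n$ are usually derived from the
rectifiability of self-contracted curves; see Manselli and Pucci \cite{MP} and
\cite{DDDL,ST,BD}. Under (\ref{sub}), however, a trajectory may move away from a
minimizer. We keep from \cite{MP} the idea of following the convex hull of the future of
the curve, and use it to prove an inequality which requires no self-contractedness.

\begin{lemma}\label{Geo}
For every $n\geq1$ and $\delta>0$, there is a constant $C(n,\delta)$ with the following
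property. If $C_0\supset\dots\supset C_{N+1}$ are non-empty closed convex subsets of $\R^n$
and $y_k\in C_k$ for $0\leq k\leq N$, then
\[
\sum_{k=0}^N\dist(y_k,C_{k+1})\leq\delta\sum_{k=1}^N\|y_k-y_{k-1}\|
+C(n,\delta)\max_k\dist(y_k,C_{N+1}).
\]
\end{lemma}

\begin{proof}
We may assume that $y_0=0$. Let $L$ and $d$ be the sum and the maximum on the right-hand
side. For $0\leq k\leq N+1$, let $K_k\subset C_k$ be the convex hull of the points $y_j$,
$j\geq k$, and of the projections of $y_0,\dots,y_N$ onto $C_{N+1}$. Let $\sigma_k$ be the
support function of $K_k$. These functions are $(L+d)$-Lipschitz, they decrease with $k$,
and $\sigma_0(\xi)-\sigma_{N+1}(\xi)\leq d\|\xi\|$. For a compact set $F\subset[-1,1]^n$,
define
\[
\phi_k^F(y)=\max_{\xi\in F}\big(\langle\xi,y\rangle-\sigma_k(\xi)\big),\qquad
I(F)=\sum_{k=0}^N\big(\phi^F_{k+1}(y_k)-\phi^F_k(y_k)\big).
\]
The terms of this sum are non negative. For $F=[-1,1]^n$, we have $\phi_k^F(y_k)=0$ and
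$\phi^F_{k+1}(y_k)\geq\dist(y_k,C_{k+1})$. So it suffices to prove the following claim: for
every $m\leq n$ and $\delta>0$, there is a constant $C(n,m,\delta)$ such that
\begin{equation}\label{box}
I(F)\leq\delta L+C(n,m,\delta)\,d
\end{equation}
whenever $F\subset[-1,1]^n$ is a box, that is a product of compact intervals, of dimension
$m$.

If $m=0$, the sum is telescopic and $I(F)\leq\sqrt n\,d$. Let $m\geq1$ and $\eps=\delta/6$.
We cut $F$ by a regular grid into cells of diameter at most $\eps$. The union $\Sigma$ of the
relative boundaries of the cells is a union of boxes $F_1,\dots,F_q$ of dimension $m-1$,
where $q$ depends only on $n,m,\delta$. Since $\phi_k^\Sigma=\max_i\phi_k^{F_i}$, we have
$I(\Sigma)\leq\sum_iI(F_i)$.

Fix $k$ and $y$, and let $\xi\in F$ and $\xi'\in\Sigma$ realize $\phi^F_k(y)$ and
$\phi_k^\Sigma(y)$. The segment $[\xi,\xi']$ meets the relative boundary of a cell containing
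$\xi$ at some point $\xi''$. We have $\|\xi-\xi''\|\leq\eps$ and, by concavity, $\xi''$ also
realizes $\phi_k^\Sigma(y)$. Hence the function $\omega_k=\phi_k^F-\phi_k^\Sigma$ satisfies
$0\leq\omega_k(y)\leq\eps(2L+d)$ for $\|y\|\leq L$. Moreover, $\xi$ and $\xi''$ are
subgradients at $y$ of the convex Lipschitz functions $\phi_k^F$ and $\phi_k^\Sigma$. So
$\|\nabla\omega_k\|\leq\eps$ almost everywhere, and $\omega_k$ is $\eps$-Lipschitz. Therefore
\begin{align*}
I(F)-I(\Sigma)&=\omega_{N+1}(y_N)-\omega_0(y_0)
+\sum_{k=1}^N\big(\omega_k(y_{k-1})-\omega_k(y_k)\big)\\
&\leq\eps(3L+d)=\frac\delta2L+\eps d .
\end{align*}
The induction hypothesis, applied to each $F_i$ with $\delta/(2q)$, gives (\ref{box}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th4}]
If $u(0)=0$, the trajectory is constant by (\ref{len}). So we assume $u(0)>0$. By
(\ref{sub}), there are $\alpha\in\,]0,1[$, $M_0>0$ and $K>0$ such that $M=M_0+\Gamma_\mu$
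satisfies $\mu\leq\alpha M$ and $\Gamma\leq KM$ on $[0,+\infty[$. Given $z\in Q$, we apply
(\ref{VI}) to the point $x+\theta(z-x)$ with $\theta=\mu/(\alpha M)\leq1$. Using the convexity
of $f$, the bound $\lambda\geq\mu$, and
$\theta\langle x',x-z\rangle+\|x'\|^2\geq-\theta^2\|x-z\|^2/4$, we get
\begin{equation}\label{dec}
u'+\frac{M'}{\alpha M}\big(f(x)-f(z)\big)\leq\frac{M'}{4\alpha^2M^2}\|x-z\|^2
\qquad\forall z\in Q .
\end{equation}
When $\mu(t)=0$, this is simply the inequality $u'\leq0$. Since $u$ has a limit, (\ref{len})
shows that $\|x(t)\|^2=o(M(t))$. If this limit were positive, (\ref{dec}) with $z\in S$ would
give $u'\leq-cM'/M$ for some $c>0$ and large $t$, which is impossible. Hence $u(t)\to0$.

Choose $\eta\in\,]0,1[$ such that $\beta:=(1-\eta)/\alpha-1>0$. Let $t_k$ be the first time at
which $u=\eta^ku(0)$, and set
\begin{gather*}
C_k=\{z\in Q:f(z)-f_Q^*\leq\eta^ku(0)\},\\
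H_k=\max_{t_k\leq t\leq t_{k+1}}\dist(x(t),C_{k+2}),\qquad v_k=M(t_k)u(t_k).
\end{gather*}
On $[t_k,t_{k+1}]$, we take for $z$ the projection of $x(t)$ onto $C_{k+2}$. Then
$f(x)-f(z)\geq(1-\eta)u$, and (\ref{dec}) gives
\[
\big(M^{1+\beta}u\big)'\leq\frac{H_k^2}{4\alpha^2}M^{\beta-1}M'.
\]
With $r_k=M(t_{k+1})/M(t_k)$, we thus have both
\[
v_{k+1}\leq r_k^{-\beta}v_k+\frac{H_k^2}{4\alpha^2\beta}\qquad\text{and}\qquad
v_{k+1}=\eta r_kv_k .
\]
We use the first relation if $r_k\geq\eta^{-1/2}$ and the second one otherwise. In both cases,
\[
\sqrt{v_{k+1}}\leq\omega\sqrt{v_k}+\frac{H_k}{2\alpha\sqrt\beta},\qquad
\omega:=\max\{\eta^{\beta/4},\eta^{1/4}\}<1 .
\]
By (\ref{len}), the length of $x$ on $[t_k,t_{k+1}]$ is at most $\sqrt{Kv_{k+1}/\eta}$. Summing
over $k$, we obtain
\[
L_N:=\int_0^{t_N}\|x'\|\leq c_1\Big(1+\sum_{k<N}H_k\Big),
\]
where $c_1$, like $c_2$ and $c_3$ below, does not depend on $N$. Let $y_k\in C_k$ be a point of
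$x([t_k,t_{k+1}])$ which realizes $H_k$. We apply Lemma \ref{Geo} with $\delta=1/(4c_1)$,
separately to the even and to the odd indices $k<N$. Each of the two polygonal lines has length
at most $L_N$, and all the sets $C_k$ contain $S$. Hence
\begin{equation}\label{LN}
L_N\leq c_2\Big(1+\max_{t\leq t_N}\dist(x(t),S)\Big).
\end{equation}

We finally observe that $\dist(w,S)=o(\|w\|)$ as $\|w\|\to+\infty$ in $C_0$. Indeed, let
$z\in S$ and $w_j=z+\rho_j\xi_j\in C_0$, with $\rho_j\to+\infty$ and $\|\xi_j\|=1$. By
compactness, it is enough to consider the case $\xi_j\to\xi$. For $0\leq r\leq\rho_j$, the point
$z+r\xi_j$ is in $Q$ and $f(z+r\xi_j)\leq f_Q^*+ru(0)/\rho_j$. So $z+r\xi\in S$ for all $r\geq0$,
and $\dist(w_j,S)\leq\rho_j\|\xi_j-\xi\|=o(\rho_j)$. Consequently,
\[
\dist(x(t),S)\leq\frac{\|x(t)-x_0\|}{2c_2}+c_3\leq\frac{L_N}{2c_2}+c_3\qquad\forall t\leq t_N,
\]
and (\ref{LN}) shows that $L_N$ is bounded. If $\sup_Nt_N$ is finite, $x$ is constant after this
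time by (\ref{len}). In all cases $x$ has finite length, and its limit belongs to $S$ because
$u\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Co2}]
The step size $\mu(t)=16^{t/3-1}$ satisfies $\mu\leq\lambda\leq16\mu$ and
$\mu/\Gamma_\mu\to\frac13\ln16<1$. So Theorem \ref{Th4} applies, and $\lambda=O(\Gamma)$. On the
other hand, $\Gamma(3k)=(16^k-1)/5$ and $\Gamma(3k+1)=\Gamma(3k)+16^k>6\,\Gamma(3k)$. Hence
$\kappa(\lambda)\geq6/e>2$, and Theorem \ref{Th2} gives the second assertion.
\end{proof}

\end{document}
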